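# When is a Model Class Equivalent to Noise? The Limits of a Converse to the Information Processing Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information processing equality of Williamson and Cranko turns observation noise into a restriction of the model class. We determine how far it can be reversed for binary classifiers. Given a class of finite VC dimension on a countable domain, we ask for a channel and a $\phi$-divergence such that the divergence after the channel is small exactly when the constrained information is small. These exist if and only if the class has finite block complexity, meaning that $h(x)$ is a signed sum of boundedly many equality tests between a feature of $x$ and a feature of $h$. In that case a one-bit channel with public randomness gives two-sided power-law bounds. Constant-factor bounds are possible only for finite classes. Thresholds, and even a class of large-margin Gaussian kernel machines, are not equivalent to any noise under any $\phi$-divergence.

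## 1 Introduction

> *Training with noise is equivalent to Tikhonov regularization.* — title of Bishop (1995).

Noise limits what a learner can see, and so does a model class. Are these the same limitation? Williamson and Cranko (2022) proved one half of a positive answer. Their equality
$$I_{\mathcal F}(ES)=I_{S\mathcal F}(E)$$
says that observing an experiment $E$ through a channel $S$ has the same effect as smoothing the function class $\mathcal F$. In particular, a $\phi$-divergence measured after a channel is a constrained information measured before it. They also suggest, with a caveat, reading the equality backwards, so that choosing a kernel machine amounts to postulating a kind of noise. We find the exact extent of this backward reading for VC classes.

After describing the result and earlier work, we fix notation in §2. The lower bound is in §3 and the matching construction in §4. They are combined in §5, and §6 concludes. Appendix A credits ideas used in the proofs.

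### 1.1 Three Kinds of Model Class

For $\mathcal H\subseteq\{0,1\}^\Omega$ and a binary experiment $E=(P,Q)$, the constrained information is
$$I_{\mathcal H}(E)=\sup_{h\in\mathcal H}|Ph-Qh|.$$
We ask very little of a converse. Call $\mathcal H$ **noise-like** if there are a channel $S$ and an unconstrained information $I_D$ (for instance, any $\phi$-divergence) such that, for every sequence of experiments,
$$I_{\mathcal H}(E^j)\to0\iff I_D(E^jS)\to0. \tag{1}$$

The **block complexity** $\operatorname{blk}(\mathcal H)$ is the least $r$ for which there are signs $\varsigma_l\in\{\pm1\}$, maps $a_l$ on $\Omega$ and maps $b_l$ on $\mathcal H$ with
$$h(x)=\sum_{l=1}^r\varsigma_l\,[\![a_l(x)=b_l(h)]\!]\qquad\text{for all }x,h. \tag{2}$$
Here $[\![\cdot]\!]$ is 1 for a true statement and 0 otherwise. Theorems 13 and 14 divide the classes of finite VC dimension on a countable domain into three kinds.

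| Class $\mathcal H$ | Best relation between $I_{\mathcal H}(E)$ and $I_D(ES)$, over all $D$ and $S$ |
|---|---|
| Finite | Equality up to constant factors |
| Infinite, with finite block complexity | Two-sided power laws, but never constant factors |
| Infinite block complexity | Not even (1) |

### 1.2 Earlier Comparisons of Constrained and Unconstrained Information

Without a channel, Sriperumbudur et al. (2009) showed that the variational divergence is essentially the only integral probability metric that is also a $\phi$-divergence. Agrawal and Horel (2021) found the optimal lower bounds on a $\phi$-divergence in terms of such a metric.

Edmonds, Nikolov and Ullman (2020) studied locally private channels that preserve the expectations of a function class. Their criterion is an approximate factorisation norm, which measures margin. Condition (1) also requires the channel to destroy whatever $\mathcal H$ cannot see, and Example 16 shows that margin is then insufficient.

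Van Rooyen (2026) treats a complementary question, namely which constraints retain a data processing inequality. Block complexity comes from communication complexity and operator theory (Hambardzumyan, Hatami and Hatami, 2023). We know of no earlier connection between it and (1).

## 2 Technical Background and Notation

Unless stated otherwise, $\Omega$ is countable and $\mathcal H$ is nonempty. We write $Pf=\int f\,dP$. A *channel* is a Markov kernel $S\colon\Omega\rightsquigarrow Z$ into an arbitrary measurable space. It acts by $ES=(PS,QS)$ and $Su(x)=\int u\,dS(x,\cdot)$.

In the terminology of Williamson and Cranko, $I_{\mathcal H}$ is the $\mathcal F$-information of $\mathcal F=\{\pm(h,-h):h\in\mathcal H\}$. The quantity $(1-I_{\mathcal H})/2$ is the constrained Bayes risk of $\mathcal H\cup(1-\mathcal H)$ under 0–1 loss and the uniform prior.

Let $\mathfrak D$ consist of the closed convex sets $D\subseteq\mathbb R^2$ whose support function $\sigma_D$ is finite on $(0,\infty)^2$ and vanishes at $(1,1)$. For $D\in\mathfrak D$ and any dominating measure $\rho$,
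$$I_D(E)=\int\sigma_D\Big(\frac{dP}{d\rho},\frac{dQ}{d\rho}\Big)d\rho .$$
These are the informations allowed in (1). They include $V(E)=\sup_A|P(A)-Q(A)|$.

Besides Ramsey's theorem and the minimax theorem, we use the following standard results.

- **(F1)** If $\hat P$ is the empirical measure of $N$ independent draws from $P$, then $\mathbb E\,I_{\mathcal H}(\hat P,P)\to0$ at a rate depending only on the VC dimension $d$ (Vapnik and Chervonenkis, 1971).
- **(F2)** The dual class has VC dimension below $2^{d+1}$ (Assouad, 1983). By (F1), every element of $\operatorname{conv}\mathcal H$ is therefore uniformly within $\tau$ of an average of $k(d,\tau)$ members of $\mathcal H$.
- **(F3)** Any family of more than $k!(t-1)^k$ distinct $k$-element sets contains a *sunflower* of $t$ sets, that is, $t$ sets whose pairwise intersections all equal one *core* (Erdős and Rado, 1960).
- **(F4)** Marginals of log-concave functions are log-concave (Prékopa, 1973). Reweighting a centred Gaussian by an even log-concave function does not increase the second or fourth moment of any linear functional (Brascamp and Lieb, 1976, Theorem 5.1).
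- **(F5)** For independent uniform signs $\varepsilon_i$, we have $\mathbb E|\sum_i\varepsilon_iy_i|\ge\|y\|_2/\sqrt2$ (Szarek, 1976).

**Lemma 1.** *(i) Suppose $h(x)=\sum_{w\in A_x}c_w(h)$, where $|A_x|\le m$ and the $c_w(h)$ are integers with $\sum_w|c_w(h)|\le n$. Then $\operatorname{blk}(\mathcal H)\le2mn$.*

*(ii) For arbitrary $\Omega$, if every restriction of $\mathcal H$ to a finite set has block complexity at most $r$, then so does $\mathcal H$.*

*Proof.* (i) List $A_x$ in $m$ slots. List the $w$ with positive coefficients, with multiplicity, in $n$ slots, and those with negative coefficients in $n$ more. Fill unused slots with symbols that match nothing. Now compare every slot of $x$ with every slot of $h$.

(ii) A representation (2) is a choice of $r$ signs and $r$ equivalence relations on $\Omega\sqcup\mathcal H$. These choices form a compact space under pointwise convergence. Validity at a given $x$ is a closed condition, and any finitely many of these conditions can be met together. ∎

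Label noise lets us dispose of the choice of $D$. For $0<\alpha\le1$ put
$$R_\alpha E=\big(\tfrac{1+\alpha}2P+\tfrac{1-\alpha}2Q,\ \tfrac{1-\alpha}2P+\tfrac{1+\alpha}2Q\big).$$
Then $I_{\mathcal H}(R_\alpha E)=\alpha I_{\mathcal H}(E)$ and $(R_\alpha E)S=R_\alpha(ES)$. Define
$$\Xi(y)=\sigma_D(1+y,1-y)+\sigma_D(1-y,1+y),\qquad 0\le y\le1 .$$
This function is convex, nondecreasing and finite on $[0,1)$, with $\Xi(0)=0$.

**Lemma 2.** *For $D\in\mathfrak D$, with the convention $\infty\cdot0=0$,*
$$\Xi\big(\alpha V(E)/2\big)\le I_D(R_\alpha E)\le\Xi(\alpha)V(E)/2 .$$

*Proof.* Since $(1,1)$ is interior to the domain of $\sigma_D$, some $p\in D$ has $p_1+p_2=0$. Replacing $D$ by $D-p$ changes neither $I_D$ nor $\Xi$. So we may assume that $\chi(y)=\sigma_D(1+y,1-y)$ is nonnegative.

Take $\rho=(P+Q)/2$ and $Y=dP/d\rho-1$. Then $\rho Y_+=\rho Y_-=V(E)/2$, and
$$I_D(R_\alpha E)=\int\chi(\alpha Y_+)\,d\rho+\int\chi(-\alpha Y_-)\,d\rho .$$
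Jensen's inequality gives the lower bound. The upper bound follows from $\chi(\pm\alpha y)\le y\chi(\pm\alpha)$ for $y\in[0,1]$. ∎

**Corollary 3.** *If $\mathcal H$ has a nonconstant member and (1) holds, then (1) holds for the same channel with $V$ in place of $I_D$.*

*Proof.* If $\Xi(\alpha)=0$ for some $\alpha>0$, then $I_D(R_\alpha ES)=0$ for all $E$, and (1) forces $I_{\mathcal H}\equiv0$. So $\Xi$ is positive on $(0,1)$, and $I_D(E^jS)\to0$ implies $V(E^jS)\to0$. Conversely, if $V(E^jS)\to0$, then $I_D(R_{1/2}E^jS)\to0$, so $I_{\mathcal H}(E^j)=2I_{\mathcal H}(R_{1/2}E^j)\to0$. ∎

## 3 The Lower Bound — From Noise to Equality Tests

Let $\kappa\in(0,1]$, and let $\omega\colon[0,\infty)\to[0,1]$ be nondecreasing with $\omega(\delta)\to0$ as $\delta\to0$. We assume only that the channel keeps perfectly solvable problems informative and makes nearly hopeless ones nearly uninformative:

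- **(A1)** $V(ES)\ge\kappa$ whenever $I_{\mathcal H}(E)=1$.
- **(A2)** $V(ES)\le\omega(I_{\mathcal H}(E))$ for all $E$.

Until Theorem 9, $\Omega$ is finite, and $\mathcal H$ is closed under $h\mapsto1-h$ and has VC dimension at most $d$. A *constant* is a number depending only on $d,\kappa,\omega$. Put
$$\eta=\kappa^2/40,\qquad\beta=\kappa^2/16 .$$

The plan is to enlarge $\Omega$ by idealised points, sort them into boundedly many levels, and attach a cell to each. The main step shows that no point lies in many cells. Each hypothesis is then expanded in the indicators of boundedly many cells.

### 3.1 Two Consequences of Learnability

**Lemma 4.** *There are a constant $M\ge1$ and a probability measure $\rho$ on $Z$ such that every $PS$ has a $\rho$-density $s_P$ with $\int(s_P-M)_+\,d\rho\le\eta$.*

*Proof.* By (F1), (A2) and Markov's inequality, there is a constant sample size $N$ with $\mathbb E\,V(\hat PS,PS)\le\eta$ for all $P$. Let $p_x$ be the densities of the $S(x,\cdot)$ with respect to a common measure $\lambda$, and let $p_P=\sum_xP(x)p_x$. Set
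$$G(x,Q)=\int(p_x-Np_Q)_+\,d\lambda .$$
For $p\ge0$ the map $y\mapsto(y-p)_+$ is superadditive on $[0,\infty)$. Hence
$$V(\hat PS,PS)=\int\Big(\frac1N\sum_ip_{x_i}-p_P\Big)_+d\lambda\ge\frac1N\sum_iG(x_i,P).$$
Taking expectations gives $\sum_xP(x)G(x,P)\le\eta$ for every $P$.

Since $G$ is convex and continuous in $Q$, the minimax theorem yields one $Q$ with $G(x,Q)\le\eta$ for all $x$. Take $M=2N$ and $\rho=\frac12(Q+\upsilon)S$, where $\upsilon$ is uniform on $\Omega$. The claim holds for point masses, and by convexity for every $P$. ∎

For the rest of this section, norms and integrals of functions on $Z$ refer to $\rho$.

**Lemma 5.** *There are constants $k,A$ with the following property. For every measurable $u\colon Z\to[0,2]$ there is $T(u)\subseteq\mathcal H$ with $|T(u)|\le k$ such that, for all $P,Q$,*
$$\Big|\int u\,(s_P-s_Q)\Big|\le\frac\eta{2M}+A\max_{h\in T(u)}|Ph-Qh| .$$

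*Proof.* Put $\tau=\eta/(8M)$, choose $\delta>0$ with $\omega(\delta)\le\tau$, and set $A=2/\delta$. By (A2), $V(ES)\le\tau+I_{\mathcal H}(E)/\delta$.

Any $\mu\in\mathbb R^\Omega$ with zero sum has the form $\frac12\|\mu\|_1(P-Q)$. Using closure under complements, we get
$$\mu(Su)\le\tau\|\mu\|_1+A\max_{h\in\mathcal H}\mu h .$$
By separation, $Su$ belongs to the closed convex set $\mathbb R1+A\operatorname{conv}\mathcal H+[-\tau,\tau]^\Omega$. By (F2), it is uniformly within $2\tau$ of a constant function plus $\frac Ak\sum_{i=1}^kh_i$. Take $T(u)=\{h_1,\dots,h_k\}$. ∎

### 3.2 Patterns and Their Levels

Fix a constant $\epsilon>0$ with
$$\epsilon\le\kappa/4,\qquad 2A\epsilon\le\eta/(2M),\qquad\omega(3\epsilon)\le\eta^2/M .$$
Write $f_P=\min(s_P,M)$, so that $\|f_P-s_P\|_1\le\eta$.

Call $P,Q$ *separated* if some $h$ has $Ph\ge1-\epsilon$ and $Qh\le\epsilon$. Conditioning $P$ on $h=1$ and $Q$ on $h=0$ moves each by at most $\epsilon$ in $V$. Thus (A1) gives, for separated $P,Q$,
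$$V(PS,QS)\ge\kappa/2,\qquad\|f_P-f_Q\|_2\ge\|f_P-f_Q\|_1\ge\kappa-2\eta\ge\kappa/2 . \tag{3}$$

Let $\psi(y)=\int_0^y2\min(t,M)\,dt$, and define the *energy* $\Phi(P)=\int\psi(s_P)\in[0,2M]$. For $a,b\ge0$ we have
$$\psi(a)-\psi(b)-\psi'(b)(a-b)\ge\big(\min(a,M)-\min(b,M)\big)^2 .$$
Therefore
$$\Phi(Q)\ge\Phi(P)+2\int f_P\,(s_Q-s_P)+\|f_Q-f_P\|_2^2 . \tag{4}$$

A *pattern* is a vector $v\in\{0,1\}^{\mathcal H}$. A distribution $P$ *represents $v$ with error $e$* if $|Ph-v(h)|\le e$ for all $h$.

Let $L=\lfloor2M/\beta\rfloor+1$. For $0\le j\le L$, let $W_j$ be the set of patterns represented with error $\epsilon(L-j)/L$ by some $P$ with $\Phi(P)<j\beta$. Then $W_0$ is empty, and $W_L$ contains the pattern $h\mapsto h(x)$ of every point $x$.

For $v\in W=\bigcup_jW_j$, let the *level* $\ell(v)$ be the least $j$ with $v\in W_j$, and fix a witness $P_v$ to that membership. By minimality,
$$(\ell(v)-1)\beta\le\Phi(P_v)<\ell(v)\beta . \tag{5}$$
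Distinct patterns have separated witnesses.

**Lemma 6.** *For each integer $t\ge t_0=\lceil L^2/\epsilon\rceil$ there is a number $\operatorname{Ram}(t)$, depending only on $t$ and $L$, with the following property. Among any $\operatorname{Ram}(t)$ distinct patterns of level $j$ there are $w_1,\dots,w_t$, and there is $v\in W$ with $\ell(v)<j$, such that for each $h$ fewer than $L$ indices $i$ have $w_i(h)\ne v(h)$.*

*Proof.* The inner products $\langle f_{P_w},f_{P_{w'}}\rangle$ lie in $[0,M]$, which is covered by $L$ intervals of length $\beta$. Ramsey's theorem gives $w_1,\dots,w_t$ for which the functions $f_i=f_{P_{w_i}}$ have all their off-diagonal inner products in one such interval.

For disjoint $L$-element index sets $J,J'$, the averages of the $f_i$ then satisfy
$$\|\bar f_J-\bar f_{J'}\|_2^2\le2M/L+2\beta<\kappa^2/4 .$$
Suppose some $h$ had $w_i(h)=1$ on $J$ and $w_i(h)=0$ on $J'$. The two averaged witnesses would be separated, and their output densities lie within $\eta$ of $\bar f_J$ and $\bar f_{J'}$ in $L_1$. As in (3), this gives $\|\bar f_J-\bar f_{J'}\|_2\ge\kappa/2$, a contradiction. So for each $h$ one value occurs fewer than $L$ times. Let $v(h)$ be the other value.

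The average $\bar P$ of the $t$ witnesses represents $v$ with error
$$\epsilon(L-j)/L+L/t\le\epsilon(L-j+1)/L .$$
Apply (4) with $P=\bar P$ and $Q=P_{w_i}$, and average over $i$. The linear terms cancel, so by (3),
$$\Phi(\bar P)<j\beta-\frac1t\sum_i\|f_i-f_{\bar P}\|_2^2\le j\beta-\frac1{2t^2}\sum_{i\ne i'}\|f_i-f_{i'}\|_2^2\le(j-1)\beta .$$
Hence $v\in W_{j-1}$. ∎

### 3.3 Cells of Bounded Overlap

Consider the truncated likelihood ratio
$$u_{P,Q}=\min\{s_P/(s_Q+\eta),\,2\}.$$
The next lemma says that a distribution scores well on its own likelihood ratio. However, no distribution scores well on all the ratios of a family whose average is close to $Q$.

**Lemma 7.** *(i) If $P,Q$ are separated, then $\int u_{P,Q}\,s_P\ge1+8\eta$.*

*(ii) If the average $\bar P$ of $P_1,\dots,P_t$ has $I_{\mathcal H}(\bar P,Q)\le3\epsilon$, then $\frac1t\sum_i\int u_{P_i,Q}\,s_{P'}\le1+2\eta$ for every $P'$.*

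*Proof.* (i) For $y\ge0$ we have $y\min(y,2)\ge2y-1+(1-y)_+^2$. Substitute $y=s_P/(s_Q+\eta)$, multiply by $s_Q+\eta$, and integrate. By Cauchy–Schwarz and (3),
$$\int u_{P,Q}\,s_P\ge1-\eta+\frac{V(PS,QS)^2}{1+\eta}\ge1-2\eta+\frac{\kappa^2}4=1+8\eta .$$

(ii) Put $e=\min\{(s_{\bar P}-s_Q)_+/\eta,\,1\}$. Concavity gives $\frac1t\sum_iu_{P_i,Q}\le u_{\bar P,Q}\le1+e$ pointwise. By Lemma 4 and (A2),
$$\int e\,s_{P'}\le M\int e+\int(s_{P'}-M)_+\le M\omega(3\epsilon)/\eta+\eta\le2\eta .\qquad∎$$

By recursion on the level of $w\in W$, define a set of hypotheses $T_w$ and a *cell* $U_w$:
$$T_w=T(2f_{P_w}/M)\ \cup\bigcup_{v:\ \ell(v)<\ell(w),\ w\in U_v}T(u_{P_w,P_v}),$$
$$U_w=\{z\in W:\ z(h)=w(h)\text{ for all }h\in T_w\}.$$
Note that $w\in U_w$. If $z\in U_w$ and $T(u)\subseteq T_w$, then Lemma 5 and the choice of $\epsilon$ give
$$\Big|\int u\,(s_{P_z}-s_{P_w})\Big|\le\eta/M . \tag{6}$$

**Lemma 8.** *(i) If $z\in U_w$ and $z\ne w$, then $\ell(z)>\ell(w)$.*

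*(ii) There is a constant $m$ such that each $z\in W$ lies in $U_w$ for at most $m$ patterns $w$. Consequently $|T_w|\le km$.*

*Proof.* (i) Combine (3), (4) and (6), with $u=2f_{P_w}/M$, to obtain
$$\Phi(P_z)\ge\Phi(P_w)-\eta+4\beta\ge\Phi(P_w)+\beta .$$
Now use (5).

(ii) We find constants $m_j$ such that each $z$ lies in $U_w$ for at most $m_j$ patterns $w$ of level at most $j$. Start with $m_0=0$. Given $m_{j-1}$, every $v$ of level below $j$ has $|T_v|\le km_{j-1}$. Put $t=t_0+Lkm_{j-1}$.

Suppose $z\in U_w$ for $\operatorname{Ram}(t)$ patterns $w$ of level $j$. Take $w_1,\dots,w_t$ and $v$ from Lemma 6. At most $L|T_v|$ of the $w_i$ lie outside $U_v$. Discard these, leaving at least $t_0$.

The average $\bar P$ of the remaining witnesses represents $v$ with error $\epsilon+L/t_0\le2\epsilon$, so $I_{\mathcal H}(\bar P,P_v)\le3\epsilon$. By Lemma 7(ii), for some remaining $i$ the function $u=u_{P_{w_i},P_v}$ satisfies
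$$\int u\,s_{P_z}\le1+2\eta .$$
On the other hand, $w_i\in U_v$ implies $T(u)\subseteq T_{w_i}$. Since $z\in U_{w_i}$ and $w_i\ne v$, Lemma 7(i) and (6) give
$$\int u\,s_{P_z}\ge1+7\eta .$$
This contradiction lets us take $m_j=m_{j-1}+\operatorname{Ram}(t)$. Finally set $m=m_L$. ∎

**Theorem 9.** *Let $\Omega$ be any set and let $\mathcal H$ have VC dimension at most $d$. If some channel satisfies (A1) and (A2) for all finitely supported experiments, then $\operatorname{blk}(\mathcal H)$ is bounded in terms of $d,\kappa,\omega$ alone.*

*Proof.* By Lemma 1(ii) we may take $\Omega$ finite. Adding complements leaves $I_{\mathcal H}$ unchanged and raises the VC dimension to at most $2d+1$. So the preceding construction applies.

Fix $h$. By Lemma 8(i), recursion on the level defines integers $c_w=c_w(h)$ such that
$$z(h)=\sum_{w:\ z\in U_w}c_w\qquad\text{for all }z\in W. \tag{7}$$
Lemma 8(ii) and induction give $|c_w|\le m^{\ell(w)}$. It remains to bound the number of nonzero coefficients.

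Suppose that at most $n_{j-1}$ of them have level below $j$, where $n_0=0$. The residual
$$e(z)=z(h)-\sum_{\ell(v)<j}c_v\,[\![z\in U_v]\!]$$
depends only on the values of $z$ on a set $T$ of at most $1+kmn_{j-1}$ hypotheses. By Lemma 8(i), it vanishes at levels below $j$ and equals $c_z$ at level $j$.

Put $t=t_0+L(1+kmn_{j-1})$, and suppose that $\operatorname{Ram}(t)$ patterns of level $j$ have nonzero coefficients. Apply Lemma 6 to them. Some $w_i$ agrees with $v$ on all of $T$, so $c_{w_i}=e(w_i)=e(v)=0$, a contradiction. We may therefore take $n_j=n_{j-1}+\operatorname{Ram}(t)$.

Thus $\sum_w|c_w(h)|\le m^Ln_L$ for every $h$. Apply (7) to the patterns of points and use Lemma 1(i). ∎

## 4 The Construction — From Equality Tests to Noise

Given (2), it is tempting to transmit a random hash of each feature $a_l(x)$. This can reveal too much, because the terms of (2) may cancel in ways that the hashes do not. We first construct a quadratic form that respects all such cancellations, and then realise it by a channel.

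For a family $B$ of subsets of $\Gamma$ and $\mu\in\ell_1(\Gamma)$, write $\mu(b)=\sum_{\gamma\in b}\mu_\gamma$ and $\|\mu\|_B=\sup_{b\in B}|\mu(b)|$. An empty supremum is 0. The symbols $c_r,C_r$ denote positive numbers depending only on $r$, which may change between occurrences.

**Lemma 10.** *Let $\Gamma$ be finite, let the members of $B$ have at most $r$ elements, and let $0<\delta\le1$. There is a positive semidefinite quadratic form $q$ with $\|\mu\|_B^2\le q(\mu)$ for all $\mu$, and*
$$q(\mu)\le C_r\,\delta^{1/r!}\qquad\text{whenever }\|\mu\|_1\le1\text{ and }\|\mu\|_B\le\delta .$$

*Proof.* We use induction on $r$. For $r=1$ take $q(\mu)=\sum_{b\in B}\mu(b)^2$.

For $r\ge2$ let $t=\lceil\delta^{-1/r}\rceil+1$. Let $\mathcal C$ consist of the nonempty cores of sunflowers formed by $t$ distinct $r$-element members of $B$. Let $B_0$ consist of the $r$-element members of $B$ containing no set from $\mathcal C$.

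Each $\gamma$ belongs to at most $(r-1)!(t-1)^{r-1}$ members of $B_0$. Otherwise, deleting $\gamma$ and applying (F3) would give a sunflower in $B_0$ whose core contains $\gamma$.

Let $B'$ consist of the members of $B$ with fewer than $r$ elements, the cores $c\in\mathcal C$, and the differences $b\setminus c$ with $c\in\mathcal C$ and $c\subseteq b\in B$. All these sets have at most $r-1$ elements. Let $q'$ be the form given by induction for $B'$ and $\delta'=\min\{1,3\delta^{1/r}\}$. Define
$$q(\mu)=\sum_{b\in B_0}\mu(b)^2+4q'(\mu).$$
Every $b\in B\setminus B_0$ has $|\mu(b)|\le2\|\mu\|_{B'}$, so $\|\mu\|_B^2\le q(\mu)$.

Now suppose $\|\mu\|_1\le1$ and $\|\mu\|_B\le\delta$. In a sunflower with core $c$, the $t$ sets $b\setminus c$ are disjoint, so one has $|\mu(b\setminus c)|\le1/t$. Hence $|\mu(c)|\le\delta+1/t$, and $\|\mu\|_{B'}\le\min\{1,2\delta+1/t\}\le\delta'$. Therefore
$$q(\mu)\le(r-1)!(t-1)^{r-1}\delta+4C_{r-1}(\delta')^{1/(r-1)!}\le C_r\delta^{1/r!}.\qquad∎$$

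A Gaussian vector would realise $q$, but our channel needs a bounded one.

**Lemma 11.** *Let $\Gamma$ be finite and let $K$ be a symmetric matrix with $0\preceq K\preceq\mathrm{Id}$. There is a random vector $g\in[-1,1]^\Gamma$ such that, for all $\mu$,*
$$\tfrac1{64}\sqrt{\mu^\top K\mu}\le\mathbb E|\langle\mu,g\rangle|\le\sqrt{\mu^\top K\mu}.$$

*Proof.* By taking weak limits of laws on the cube, we may assume $K$ is invertible. Let $\varphi(t)=-2\log\cos(\pi t/2)$ on $(-1,1)$. Give $g$ the density $p\propto e^{-\Psi}$, where
$$\Psi(y)=\tfrac12y^\top K^{-1}y+\sum_\gamma\varphi(y_\gamma).$$
Put $Y=\langle\mu,g\rangle$ and $\sigma^2=\mu^\top K\mu$. By (F4), $\mathbb EY^2\le\sigma^2$ and $\mathbb EY^4\le3\sigma^4$. The first of these gives the upper bound.

Again by (F4), the density of $g_\gamma$ is $e^{-\varphi}$ times an even log-concave function, which is nonincreasing in $|t|$. The function $\varphi''(t)=\frac{\pi^2}2\sec^2(\pi t/2)$ increases with $|t|$. Chebyshev's association inequality for the probability density $e^{-\varphi}$ therefore gives
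$$\mathbb E\varphi''(g_\gamma)\le\int_{-1}^1\varphi''e^{-\varphi}\,dt=\pi^2 .$$

Both $p$ and $\nabla p$ vanish on the boundary of the cube. Integration by parts in the direction $v=K\mu$ gives $\mathbb E[Y\,\partial_v\Psi(g)]=\sigma^2$ and
$$\mathbb E(\partial_v\Psi(g))^2=\mathbb E\,\partial_v^2\Psi(g)\le\sigma^2+\pi^2\|K\mu\|_2^2\le11\sigma^2 .$$
By Cauchy–Schwarz, $\mathbb EY^2\ge\sigma^2/11$. For $\mu\ne0$, Hölder's inequality now yields
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sigma/64 .\qquad∎$$

**Theorem 12.** *Let $\Omega$ be countable, let $\operatorname{blk}(\mathcal H)\le r$ with $r\ge1$, and put $\theta=1/(3\,r!)$. There is a channel $S$ such that, for all experiments,*
$$c_r\,I_{\mathcal H}(E)\le V(ES)\le C_r\,I_{\mathcal H}(E)^\theta .$$
*Its output consists of a random seed independent of the input, together with one bit.*

*Proof.* Let $B$ be any family of sets of size at most $r$ in a countable set $\Gamma$. We first find a random $g\in[-1,1]^\Gamma$ with
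$$c_r\|\mu\|_B\le\mathbb E|\langle\mu,g\rangle|\le C_r\|\mu\|_B^\theta\qquad\text{whenever }\|\mu\|_1\le1 . \tag{8}$$

Suppose $\Gamma$ is finite. For $j\ge1$, let $q_j$ be the form of Lemma 10 for $\delta=2^{1-j}$. Define
$$q(\mu)=\inf\Big\{\|\nu_0\|_2^2+\sum_{j\ge1}j^2q_j(\nu_j)\ :\ \mu=\sum_{j\ge0}\nu_j\Big\},$$
where only finitely many $\nu_j$ are nonzero. This is the square of a quotient of a Hilbertian seminorm, and $q(\mu)\le\|\mu\|_2^2$. So $q(\mu)=\mu^\top K\mu$ with $0\preceq K\preceq\mathrm{Id}$.

Since $|\nu_0(b)|\le\sqrt r\|\nu_0\|_2$ and $\sum j^{-2}<2$, Cauchy–Schwarz gives $\|\mu\|_B^2\le(r+2)q(\mu)$. If $\|\mu\|_1\le1$, then $q(\mu)\le C_rj^22^{(1-j)/r!}$ for every $j$ with $\|\mu\|_B\le2^{1-j}$. Hence $q(\mu)\le C_r\|\mu\|_B^{2\theta}$, and Lemma 11 gives (8).

For infinite $\Gamma$, take finite sets $\Gamma_n\uparrow\Gamma$ and the families $B_n=\{b\in B:b\subseteq\Gamma_n\}$. Extend the resulting vectors by zero, and pass to a weakly convergent subsequence of their laws on the compact space $[-1,1]^\Gamma$. The map $g\mapsto|\langle\mu,g\rangle|$ is continuous and $\|\mu\|_{B_n}\uparrow\|\mu\|_B$, so (8) holds in the limit.

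Now take a representation (2), and set
$$\Gamma=\{(l,a_l(x)):l\le r,\ x\in\Omega\},$$
$$a_x=\frac1r\sum_l\varsigma_l\,e_{(l,a_l(x))},\qquad b_h=\{(l,b_l(h)):l\le r\}\cap\Gamma ,$$
where the $e_\gamma$ are unit vectors. Let $g$ satisfy (8) for $B=\{b_h:h\in\mathcal H\}$. On input $x$, the channel outputs $g$ and a bit that equals 1 with probability $(1+\langle a_x,g\rangle)/2$.

For $E=(P,Q)$ put $\mu=\frac12\sum_x(P(x)-Q(x))a_x$. Then
$$\|\mu\|_1\le1,\qquad\|\mu\|_B=\frac{I_{\mathcal H}(E)}{2r},\qquad V(ES)=\mathbb E|\langle\mu,g\rangle| .$$
The theorem follows from (8). ∎

## 5 The Bridge between Noise and Block Complexity

### 5.1 The Characterisation

**Theorem 13.** *Let $\Omega$ be countable and let $\mathcal H$ have finite VC dimension. The following are equivalent.*

*(a) $\mathcal H$ is noise-like.*

*(b) $\mathcal H$ has finite block complexity.*

*(c) There are a channel $S$ and $c,C,\theta>0$ with $c\,I_{\mathcal H}(E)\le V(ES)\le C\,I_{\mathcal H}(E)^\theta$ for all $E$.*

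*Proof.* Assume (a). If every member of $\mathcal H$ is constant, then (b) is trivial. Otherwise Corollary 3 shows that
$$\kappa=\inf\{V(ES):I_{\mathcal H}(E)=1\}>0$$
and that $\omega(\delta)=\sup\{V(ES):I_{\mathcal H}(E)\le\delta\}$ tends to 0. Theorem 9 gives (b). Theorem 12 shows that (b) implies (c). Finally, (c) implies (a) because $V$ is a $D$-information. ∎

So the qualitative condition (1) always improves to a power law, possibly for another channel. The next theorem limits further improvement.

**Theorem 14.** *Let $\Omega$ be countable and let $\mathcal H$ have finite VC dimension.*

*(i) If $\mathcal H$ is infinite, then (c) can hold only with $\theta\le1/2$. The singletons attain $\theta=1/2$.*

*(ii) There are $D\in\mathfrak D$, a channel $S$ and $c,C>0$ with $c\,I_{\mathcal H}(E)\le I_D(ES)\le C\,I_{\mathcal H}(E)$ for all $E$ if and only if $\mathcal H$ is finite.*

*Proof.* (i) Assume (c). Theorem 13 gives a representation (2). Since $\mathcal H$ is infinite, there are points $x_1,x_2,\dots$ with distinct patterns. Pass to a subsequence on which each $a_l$ is constant or injective.

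Choose one point from each of the pairs $\{x_{2i-1},x_{2i}\}$, $i\le t$, independently and uniformly. Let $P$ be uniform on the chosen points and $Q$ uniform on the other $t$. Each term of (2) contributes at most $1/t$ to $|Ph-Qh|$, so $I_{\mathcal H}(P,Q)\le r/t$.

Let $\Delta_i$ be the density of $S(x_{2i},\cdot)-S(x_{2i-1},\cdot)$ with respect to a common measure. By (c), $\int|\Delta_i|\ge2c$. Using (F5) and then Cauchy–Schwarz,
$$C(r/t)^\theta\ge\mathbb E\,V(PS,QS)=\frac1{2t}\int\mathbb E\Big|\sum_i\varepsilon_i\Delta_i\Big|\ge\frac1{2t\sqrt{2t}}\sum_i\int|\Delta_i|\ge\frac c{\sqrt{2t}} .$$
Letting $t\to\infty$ gives $\theta\le1/2$.

For the singletons, draw independent uniform signs $(g_y)_{y\in\Omega}$ and output $(g,g_x)$. Then $V(ES)=\frac12\mathbb E|\langle P-Q,g\rangle|$, which lies between $\frac12I_{\mathcal H}(E)$ and $\frac12\|P-Q\|_2\le\sqrt{I_{\mathcal H}(E)/2}$.

(ii) If $\mathcal H$ is finite, output a uniformly random $h$ together with $h(x)$. Then $I_{\mathcal H}(E)/|\mathcal H|\le V(ES)\le I_{\mathcal H}(E)$.

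Conversely, apply the assumed bounds to $R_\alpha E$ and use Lemma 2:
$$c\alpha I_{\mathcal H}(E)\le\Xi(\alpha)V(ES)/2,\qquad\Xi\big(\alpha V(ES)/2\big)\le C\alpha I_{\mathcal H}(E).$$
Divide by $\alpha$ and let $\alpha\to0$. The right derivative $\Xi'(0)$ is finite, and
$$c\,I_{\mathcal H}(E)\le\Xi'(0)V(ES)/2\le C\,I_{\mathcal H}(E).$$
If $\mathcal H$ were infinite, then $\Xi'(0)>0$, and (c) would hold with $\theta=1$. This contradicts (i). ∎

### 5.2 Some Examples

**Example 15 (Decision trees).** Consider trees with at most $m$ tests of the form "$x_i=a$" on $\mathbb N^p$, with $m$ and $p$ fixed. Expanding the leaves writes each tree as a signed sum of boundedly many indicators $[\![x_J=a_J]\!]$ with $J\subseteq\{1,\dots,p\}$. By Lemma 1(i) and Theorem 12, this infinite class is noise-like.

A single test "$x\le a$" on $\mathbb N$ behaves differently. If (2) held, there would be an increasing sequence on which each $a_l$ is constant or injective. Every hypothesis would then be constant on the sequence with at most $r$ exceptions, which is false for thresholds. So thresholds are not noise-like, and neither is any VC class that contains them on an infinite subset, such as the half-spaces of $\mathbb Q^p$.

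**Example 16 (Gaussian kernel machines).** Let $\Omega$ be the set of finitely supported binary sequences, with the Gaussian kernel $\mathsf k(x,z)=2^{-\|x-z\|_2^2}$. For $z\in\Omega$ let
$$h_z(x)=[\![\mathsf k(x,z)>3/8]\!].$$
Each classifier has one support vector and margin $1/8$ on all of $\Omega$. It is the indicator of a Hamming ball of radius one. Two such balls share at most two points, so the VC dimension is at most 3.

The block complexity is known to be infinite (Hambardzumyan, Hatami and Hatami, 2023), for the following reason. On $\{0,1\}^n$ the matrix $(h_z(x))$ has eigenvalues $1+\sum_{i\le n}\varepsilon_i$, one for each sign vector. By (F5) its trace norm is at least $2^n\sqrt{(n+1)/2}$. An equality test is a direct sum of all-ones blocks and has trace norm at most $2^n$. Hence (2) needs $r\ge\sqrt{(n+1)/2}$ for every $n$.

By Theorem 13, no channel and no $\phi$-divergence satisfy (1) for this class.

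**Remark 17 (Kernels).** Beke et al. (2026) prove that a 0–1 matrix of the form $\langle u_x,v_h\rangle$, with bounded Hilbert space vectors, has finite block complexity. The converse is immediate from (2). With their theorem, which we use nowhere else, a VC class is noise-like exactly when its classifiers form a bounded subset of the reproducing kernel Hilbert space of a bounded kernel. Example 16 shows that being obtained from such a subset by thresholding with a margin is insufficient.

**Remark 18 (Other losses).** Let $D_0\in\mathfrak D$ have an associated function $\Xi_0$ that is positive and finite on $(0,1]$. The Jensen–Shannon divergence, which corresponds to log loss, is an example. Let $\mathcal F$ consist of the maps $x\mapsto d_{h(x)}$ with $h\in\mathcal H$ and $d_0,d_1\in D_0$. Its $\mathcal F$-information is $\sup_hI_{D_0}(Eh)$, where $h$ acts as a deterministic channel. Lemma 2 gives
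$$\Xi_0\big(I_{\mathcal H}(E)/2\big)\le I_{\mathcal F}(E)\le\Xi_0(1)\,I_{\mathcal H}(E)/2 .$$
So replacing $I_{\mathcal H}$ by $I_{\mathcal F}$ in (1) gives the same noise-like classes.

**Remark 19 (The hypotheses).** Finite VC dimension cannot be dropped from Theorem 13. The class of all binary functions on $\mathbb N$ has $I_{\mathcal H}=V$, so it is noise-like with the identity channel, yet it contains the thresholds. Countability is needed only for the construction, since Theorem 9 holds on any domain.

## 6 Conclusion

Noise can always be moved into the model class. A learnable class of binary classifiers can be moved back into the noise only when it is built from boundedly many equality tests, even if one may choose the divergence and asks only to preserve which experiments are nearly uninformative. For every such class, one bit and a public seed suffice.

Two quantitative questions remain. The bound in Theorem 9 iterates Ramsey's theorem and is very large. Also, for an infinite class of block complexity $r$, we have located the best exponent in (c) only between $1/(3\,r!)$ and $1/2$.

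## Appendix A Precursors of the Proofs

The patterns of §3.2 adapt the majority opinions of "good" sets in Malliaris and Shelah (2014). The strategy of §3 was suggested by Chevalier and Hrushovski (2021), who derive structure from scattered weak closures in interpretable Hilbert spaces. A channel supplies an $L_1$ geometry, and Lemma 7 uses positivity of densities where a Hilbert space argument would use orthogonality.

Lemma 11 is a variant of a theorem of Ball and Prodromou (2009), who show that every central section of the cube carries a measure whose second moment dominates the identity on that section. Our proof is a Cramér–Rao argument with the $\cos^2$ density, familiar from Bickel (1981) and recently used in discrepancy theory by Smirnov and Vershynin. We claim no novelty for that lemma.
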